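# Decision Lists Are Asymptotically the Most ℓ∞-Robust Many-Class Classifiers on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how robust a multi-class classifier with a *rejection option* can be against $\ell_\infty$ attacks. We assume standard Gaussian inputs, fix the class priors $\pi$, and optimize over all classifiers and all labelings with these priors. We show that the prior-weighted geometric mean of the class-wise robust accuracies is at most $\exp\{-(1-6\pi_{\max}^{1/3})T_\varepsilon(\pi)\}$, in every dimension and at every attack radius $\varepsilon$. Here $T_\varepsilon$ is explicit, and with $K$ classes a decision list attains $\exp\{-T_\varepsilon(\pi)\}$ in dimension at least $K-1$. For balanced classes in these dimensions, this determines the optimum up to a factor $1+o(1)$ as $K\to\infty$, whenever $\varepsilon=o(K^{1/6})$. For a fixed dimension at least $K-1$ and a rejection cost at most $1/2$, we also find the optimal adversarial risk with rejection to first order in $\varepsilon$, up to relative error $6\pi_{\max}^{1/3}$. The proof constructs an attack that does not depend on the classifier and perturbs one coordinate at a time.

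## 1 Introduction

Small perturbations of the input can change the prediction of a classifier. Fawzi et al. (2018) showed that, for data generated smoothly from a Gaussian, this affects every classifier and becomes worse as the number of classes grows. Motivated by that result, Kato et al. (2020) proposed *adversarial training with a rejection option* (ATRO), in which a classifier facing an $\ell_\infty$ attack may abstain at a cost $c$. Their analysis covers binary linear models. It leaves open how well any classifier can do on their objective when there are many classes, and what a best classifier looks like.

The available isoperimetric tools do not settle this question. Take $K$ balanced classes, standard Gaussian inputs, and a small radius $\varepsilon$. Treating the classes one by one, as Fawzi et al. do, shows that a fraction of about $\varepsilon\sqrt{2\log K}$ of the inputs is not robust. The Gaussian multi-bubble theorem (Milman & Neeman, 2022) treats the classes jointly and gains a factor $\sqrt2$, but it concerns Euclidean perturbations. For $\ell_\infty$ attacks the correct gain is a factor $2$. Even this leading term does not identify the best classifiers, since natural candidates differ only by a relative amount of order $1/\log K$.

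This paper makes two contributions, both for standard Gaussian inputs. First, we determine the best geometric-mean robust accuracy at every radius, with relative error $6\pi_{\max}^{1/3}$ in its logarithm. When the dimension is at least $K-1$, the bound is matched by a decision list that splits off one class at a time, starting with the rarest. Second, for a fixed such dimension, $c\le1/2$ and $\varepsilon\to0$, we determine the optimal ATRO risk with the same relative error. We do not prove that decision lists are exactly optimal for any fixed $K\ge3$.

Several lines of work are related to ours. Learning with rejection goes back to Chow (1970) and was developed by Cortes et al. (2016). Tramèr (2022) relates robust detection to robust classification at half the radius. Dobriban et al. (2020) study optimal robust classifiers for two and three Gaussian classes. For a single set, $\ell_\infty$ isoperimetry in product spaces was studied by Bobkov (1997), Bobkov & Houdré (1997), Barthe (2004), and Keller et al. (2012). For several sets, Gozlan & Herry (2018) give spectral bounds with unspecified constants, and Milman & Neeman (2022) and Wang (2026) give sharp results for Gaussian, Euclidean and spherical perimeter.

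Our proof borrows four ideas. The coordinate-wise coupling follows Marton (1986). The reduction to one dimension and to extreme points follows Bobkov and Houdré. The log-loss game between attacker and predictor is related to Bhagoji et al. (2021). Writing a label as a function of an observation and of independent noise is a functional representation, as in Li & El Gamal (2018).

## 2 Problem Setting

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. In one dimension, $\phi$ is its density, $\Phi$ is its distribution function, and $\bar\Phi=1-\Phi$. We assume $X\sim\gamma$. The label $Y\in[K]$ has law $\pi$ with $\pi_1\ge\dots\ge\pi_K>0$, and the joint law is otherwise arbitrary.

Logarithms are natural. We write $\Delta_K$ for the probability simplex and $H$ for entropy, and we set $\eta(u)=u\log(1/u)$ and $h(u)=\eta(u)+\eta(1-u)$.

### 2.1 Adversarial Attack

A classifier is a Borel map $g:\mathbb R^d\to[K]\cup\{\circledR\}$, where $\circledR$ denotes rejection. The attacker may move $x$ anywhere in the closed $\ell_\infty$ ball $\mathbb B_x^\infty(\varepsilon)$. The robust accuracy of class $i$ is
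$$\mathrm{acc}_i=\mathbb P\big(g\equiv i\text{ on }\mathbb B^\infty_X(\varepsilon)\mid Y=i\big).$$

### 2.2 Adversarial Risk with a Rejection Option

Let $\mathcal L(g;x,y)$ be $0$ if $g(x)=y$, be $c$ if $g(x)=\circledR$, and be $1$ otherwise. The multi-class ATRO risk is
$$R_{\varepsilon,c}(g)=\mathbb E\sup_{x'\in\mathbb B^\infty_X(\varepsilon)}\mathcal L(g;x',Y).$$

## 3 Limits of Robust Classification with a Rejection Option

### 3.1 Motivation of Decision Lists

An $\ell_\infty$ attack is weakest against a boundary perpendicular to a coordinate axis. Suppose such a cut separates two groups of relative weights $u$ and $1-u$. We define its cost as
$$J_\varepsilon(u)=\min_{t\in\mathbb R}\Big\{u\log\frac{u}{\bar\Phi(t+\varepsilon)}+(1-u)\log\frac{1-u}{\Phi(t-\varepsilon)}\Big\}.\tag{1}$$
By the envelope theorem, $J_\varepsilon(u)=2\varepsilon I(u)+o(\varepsilon)$, where $I(u)=\phi(\Phi^{-1}(u))$.

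A decision list with thresholds $t_2,\dots,t_K$ outputs the largest $j$ such that $x_{j-1}>t_j$, and outputs $1$ if there is none. Put $P_j=\pi_1+\dots+\pi_j$ and $u_j=\pi_j/P_j$. For a function $J$, define
$$T[J]=\sum_{j=2}^KP_jJ(u_j).$$
Our results are stated in terms of
$$T_\varepsilon(\pi)=T[J_\varepsilon],\qquad M(\pi)=T[I],\qquad \vartheta(\pi)=\max\Big\{1-6\pi_1^{1/3},\ \frac1{10}\Big\}.$$

### 3.2 Bounds on Acceptance and Robust Accuracy

**Theorem 1.** Let $d\ge1$ and $\varepsilon>0$. If measurable sets $S_1,\dots,S_K\subset\mathbb R^d$ have pairwise $\ell_\infty$ distances at least $2\varepsilon$, then
$$\sum_i\pi_i\log\frac{\pi_i}{\gamma(S_i)}\ \ge\ \vartheta(\pi)\,T_\varepsilon(\pi).$$
If $d\ge K-1$, there are such sets for which the left-hand side equals $T_\varepsilon(\pi)$.

**Theorem 2.** For every $\varepsilon>0$, every joint law with $X\sim\gamma$ and $Y\sim\pi$, and every classifier,
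$$\prod_i\mathrm{acc}_i^{\pi_i}\le\exp\{-\vartheta(\pi)T_\varepsilon(\pi)\}.$$
If $d\ge K-1$, some such joint law and some decision list achieve $\exp\{-T_\varepsilon(\pi)\}$.

The proofs are given in Appendix D.

**Remark 1 (Necessary Rejection).** Suppose no perturbation of size less than $2\varepsilon$ turns an accepted input into an accepted input with a different prediction. Let $\pi$ be the law of the prediction given acceptance. Then Theorem 1 shows that the rejection rate is at least $1-\exp\{-\vartheta(\pi)T_\varepsilon(\pi)\}$.

**Remark 2 (Balanced Classes).** Let $\pi$ be uniform. Taking $t=\bar\Phi^{-1}(u)+\varepsilon$ in (1), and using $\phi(x)/\bar\Phi(x)\le x+1$ for $x\ge0$, gives
$$T_\varepsilon\le2\varepsilon\big(\sqrt{2\log K}+2\varepsilon+1\big).$$
The two values in Theorem 2 therefore have ratio $1+o(1)$ when $\varepsilon=o(K^{1/6})$.

### 3.3 Bounds on the Adversarial Risk with Rejection

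Let $R^*_{\varepsilon,c}$ be the infimum of $R_{\varepsilon,c}(g)$ over all classifiers and all joint laws with $X\sim\gamma$ and $Y\sim\pi$.

**Theorem 3.** Fix $\pi$, $d\ge K-1$ and $c\in(0,1/2]$. Then
$$4c\,\vartheta(\pi)M(\pi)\le\liminf_{\varepsilon\to0}\frac{R^*_{\varepsilon,c}}\varepsilon\le\limsup_{\varepsilon\to0}\frac{R^*_{\varepsilon,c}}\varepsilon\le4c\,M(\pi).$$
The upper bound is achieved by a decision list that rejects within distance $\varepsilon$ of its boundaries.

The proof is given in Appendix E.

**Remark 3 (Value of Rejection).** The lower bound with $c=1/2$ also applies to classifiers that never reject, and the plain list has risk $2\varepsilon M(\pi)+o(\varepsilon)$. In this regime, rejection thus multiplies the optimal risk by $2c$, up to the factor $\vartheta(\pi)$.

**Remark 4 (Comparison with the Largest-Score Rule).** Let $\pi$ be uniform and $z=\bar\Phi^{-1}(1/K)$. For the rule $\arg\max_{i\le K}x_i$, the non-robust mass is $2\varepsilon\,\mathbb E\max_{i\le K}X_i+o(\varepsilon)$. Standard tail expansions give $\mathbb E\max_iX_i=z+(0.577\ldots+o(1))/z$, whereas $M(\pi)=z+o(1/z)$. This rule misses the optimum by a relative amount of order $1/\log K$, and the list misses it by $O(K^{-1/3})$ at most.

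## 4 A Coordinate-wise Attack

Theorem 1 follows from an adversarial form of Fano's inequality. Here $X$ need not be Gaussian and the classes may overlap.

**Proposition 1.** Fix $\pi$ and $0<\varepsilon'<\varepsilon$. There is a continuous $U:\Delta_K\to[0,\infty)$ that vanishes at the vertices, satisfies $U(\pi)\ge\vartheta(\pi)T_{\varepsilon'}(\pi)$, and has the following property. For every $(X,Y)$ with $X\in\mathbb R^d$ bounded and $Y\sim\pi$, there is a finitely valued $X'$ with $\|X'-X\|_\infty<\varepsilon$ and
$$\mathbb E\,(H+U)(P_{Y|X'})\ \ge\ (H+U)(\pi)-\sum_i\pi_i\,\mathrm{KL}(P_{X|Y=i}\,\|\,\gamma).$$

The proof is given in Appendix C. The attack rounds each coordinate in turn, revealing as little as possible about the label given the earlier rounded coordinates. Whatever it must reveal is charged to gaps in a one-dimensional distribution, and each gap costs $J_{\varepsilon'}$ in relative entropy.

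The main difficulty is to find a potential $U$ that obeys this accounting and nearly equals the cost of the list. We write $J_{\varepsilon'}$ as a mixture of truncated entropies (Appendix A) and prove a one-dimensional inequality for each of them (Appendix B).

## 5 Conclusion

For Gaussian inputs and small class priors, we showed that a sorted decision list comes within a polynomially small relative error of the best geometric-mean robustness exponent against $\ell_\infty$ attacks. The same holds for the ATRO risk at small radius in a fixed dimension $d\ge K-1$. Whether $\vartheta$ can be replaced by $1$ remains open, as does the optimal ATRO risk at a fixed radius.

## Ethics Statement

Our bounds concern an idealized input distribution and do not certify any deployed system. They average over classes, so they do not guarantee that rejections are spread fairly across classes or groups.

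## Appendix A: Properties of the Cost of a Cut

Let $\lambda=\phi/\bar\Phi$ and $k(x)=\lambda'(x)/\lambda(x)=\lambda(x)-x$. We use the fact that $\lambda$ is strictly increasing and convex on $\mathbb R$ (Sampford, 1953). The minimizer in (1) is determined by
$$\frac u{1-u}=\frac{\lambda(\varepsilon-t)}{\lambda(\varepsilon+t)}.\tag{2}$$
Define the truncated entropy $h_C(u)=\min\{h(u),\,Cu,\,C(1-u)\}$.

**Lemma 1.** If $J=J_\varepsilon$ or $J=I$, then $J=\int h_C\,\mu(dC)$ for a finite positive measure $\mu$ on $[\log4,\infty)$.

*Proof.* By symmetry it suffices to consider $u\le1/2$. On this range $h(u)/u$ decreases from $\infty$ to $\log4$. Define $\Theta(h(u)/u)=J(u)/u$, and extend $\Theta$ linearly on $[0,\log4]$ with $\Theta(0)=0$. The slopes agree at $\log4$ because $J'(1/2)=h'(1/2)=0$.

We show that $\Theta$ is concave, nondecreasing and $o(L)$. Then $\Theta(L)=\int\min\{L,C\}\,\mu(dC)$ with $\mu=-\Theta''$, which is the claim.

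Let $J=J_\varepsilon$. By (2), $u$ decreases from $1/2$ to $0$ as $t$ runs over $[0,\infty)$. The envelope theorem gives
$$\Theta'=\frac{J-uJ'}{h-uh'}=\frac{-\log\Phi(t-\varepsilon)}{-\log(1-u)}-1.$$
The numerator and denominator of the last fraction vanish as $t\to\infty$. By (2), the ratio of their $t$-derivatives is
$$\frac{\lambda(\varepsilon-t)}{u\,[k(\varepsilon-t)+k(\varepsilon+t)]}=1+\frac{2\varepsilon}{k(\varepsilon-t)+k(\varepsilon+t)}.$$
Since $k$ is convex, this ratio is nonincreasing in $t\ge0$, and it tends to $1$. By the monotone form of l'Hôpital's rule, $\Theta'$ decreases to $0$.

For $J=I$, concavity and monotonicity pass to the pointwise limit $J_\varepsilon/(2\varepsilon)\to I$. Moreover, $I(u)\sim u\sqrt{2\log(1/u)}=o(h(u))$ as $u\to0$. ∎

**Lemma 2.** Let a probability measure $\nu$ on $\mathbb R$ vanish on $r$ disjoint intervals of length $2\varepsilon$. Suppose the masses to their left are $0<F_1<\dots<F_r<1$. Then $\mathrm{KL}(\nu\|\gamma)\ge\sum_jJ_\varepsilon(F_j)$.

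*Proof.* Put $F_0=0$, $F_{r+1}=1$ and $w_j=F_{j+1}-F_j$. With $t_0=-\infty$ and $t_{r+1}=\infty$, let
$$V(\delta)=\min_{t_1,\dots,t_r}\sum_{j=0}^rw_j\log\frac{w_j}{\gamma((t_j+\delta,\,t_{j+1}-\delta))}.$$
Data processing gives $\mathrm{KL}(\nu\|\gamma)\ge V(\varepsilon)$, and $V(0+)=0$.

The objective is smooth on its domain and jointly convex in $(t,\delta)$, by log-concavity. For fixed $\delta$ it tends to infinity at the boundary of its domain and at infinity. Thus the minimum is attained, $V$ is convex and differentiable, and $V'$ is the $\delta$-derivative of the objective at a minimizer.

At a minimizer, consider the density that is proportional to $\phi$ on the $j$-th interval and has mass $w_j$ there. The first-order conditions say that it has equal values on the two sides of each gap. Its value $\rho(u)$ at the $u$-quantile is therefore continuous on $[0,1]$, positive inside, and zero at both ends. Since $-\rho'$ is the quantile function, we have
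$$V'(\delta)=2\sum_j\rho(F_j),\qquad \rho''=-\frac1\rho-2\delta\sum_j\mathrm{Dirac}_{F_j}.$$

Let $\rho_j$ be the corresponding function when there is only one gap, at $F_j$. On a component of $\{\rho<\rho_j\}$, the difference $\rho-\rho_j$ would be concave, negative, and zero at both ends. This is impossible, so $\rho\ge\rho_j$. Hence $V'(\delta)\ge\sum_j\partial_\delta J_\delta(F_j)$, and integration completes the proof. ∎

## Appendix B: A One-dimensional Inequality

For $N\ge1$, put $C=1+\log N$ and $\beta=\sqrt{C/N}$. Note that $\beta$ decreases in $N$. For $q\in[0,\infty)^K$, define
$$G_C(q)=\inf_{s>0}\Big\{Ns+\sum_iq_i\log_+\frac{q_i}s\Big\}.$$
For a step function $q:(0,1)\to\Delta_K$, we write $F_j$ for its jump points and $D_j=\frac12\|q(F_j+)-q(F_j-)\|_1$.

**Lemma 3.** If $\beta\le1/4$, then every such step function satisfies
$$\int_0^1G_C(q)-G_C\Big(\int_0^1q\Big)\le(1+5\beta)\sum_jh_C(F_j)D_j.$$

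*Proof.* Write $G=G_C$ and $p=\int q$.

**Step 1: Two bounds on $G$.** The function $G$ is convex and positively homogeneous. Taking $s=\|y\|_1/N$ gives $G(y)\le C\|y\|_1$, so $G(q+y)\le G(q)+C\|y\|_1$ for $y\ge0$.

Let $f_s(x)=x\log_+(x/s)$ for $x\le Ns$, and $f_s(x)=Cx-Ns$ for $x\ge Ns$. This function is convex, nondecreasing and $C$-Lipschitz. Truncating the coordinates of $q$ at $Ns$ gives
$$G(q)\le Ns+\sum_if_s(q_i)\qquad\text{for all }s>0.\tag{3}$$

Given any nonzero $p^+\ge0$, monotonicity in $s$ lets us choose $s>0$ and $\theta\in[0,1]^K$ such that
$$\theta_i=1\text{ if }p_i^+>s,\qquad\theta_i=0\text{ if }p_i^+<s,\qquad\sum_i\theta_ip_i^+=Ns.\tag{4}$$
For every $s'>0$, the inequality $\log x\ge1-1/x$ gives
$$p_i\log_+(p_i/s')\ge\theta_i\big[p_i\log(p^+_i/s)+p_i-s'p_i^+/s\big].$$
Summing over $i$, adding $Ns'$, and minimizing over $s'$, we obtain
$$G(p)\ge\sum_ip_i\big[\log_+(p_i^+/s)+\theta_i\big].\tag{5}$$

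**Step 2: Layers.** Using the components of its superlevel sets, write each $q_i$ as a finite sum of *layers* $b_\ell\mathbf 1_{E_\ell}$, where $E_\ell$ is an interval. Over all classes, the layers that start at $F_j$ have total height $D_j$, and so do the layers that end there.

Call $(0,\beta]$ and $[1-\beta,1)$ the *tails*, and call $(\beta,1-\beta)$ the *center*. A layer is *outer* if it lies in one tail, and *inner* otherwise. For an inner layer, form $E_\ell^+$ from $E_\ell$ by moving a left endpoint $\le\beta$ to $0$ and a right endpoint $\ge1-\beta$ to $1$. For an outer layer, let $E_\ell^+=E_\ell$. Put $u_\ell=|E_\ell^+|$.

An inner layer that meets a tail has $u_\ell\ge\beta$. In particular, $u_\ell<\beta$ implies $E^+_\ell=E_\ell$. A layer is *short* if $u_\ell<1/N$, and *long* otherwise. Define its price as
$$c_\ell=\min\{\log N,\log(1/u_\ell)\}+\mathbf 1[\ell\text{ is outer or short}].$$

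Let $y_i$ be the sum of the outer layers of class $i$. For $x$ in the left tail, the inner layers with $x\in E^+_\ell$ are exactly those present just to the right of $\beta$, so they have total height $1$. The right tail is symmetric. Since $\sum_iq_i(x)=1$, for almost every $x$ we have
$$\sum_{\ell:\,x\in E^+_\ell\setminus E_\ell}b_\ell=\sum_iy_i(x).\tag{6}$$
Let $p_i^+=\sum b_\ell u_\ell$, summed over the layers of class $i$, and choose $s,\theta$ as in (4).

**Step 3: A bound for one class.** We claim that, with sums over the layers of class $i$,
$$\int\big[f_s(q_i)+\min\{y_i,Ns\}\big]\le p_i\log_+\frac{p_i^+}s+\sum b_\ell|E_\ell|c_\ell+3\beta\sum b_\ell u_\ell c_\ell.\tag{7}$$
For $\sigma\ge s$ we have $f_s(x)\le f_\sigma(x)+x\log(\sigma/s)$. Take $\sigma=\max\{s,p_i^+\}$ and divide all heights by $\sigma$. It then suffices to prove (7) when $s=1$ and $\sum b_\ell u_\ell\le1$. We drop the index $i$ and write $f=f_1$.

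Let $q_L$ and $q_S$ be the sums of the long and short layers, and put
$$V=\int q_S,\qquad \xi=\sum_{\text{long}}b_\ell u_\ell,\qquad t=\frac1N\sum_{\text{long}}b_\ell.$$
Then $t\le\xi\le1-V$ and $q_L\le tN\le N$.

Let $w$ be the sum of the layers that are outer or short. We first check that
$$(q-N)_++\min\{y,N\}\le(1+\beta)w.\tag{8}$$
In the center, $y=0$ and $(q-N)_+\le q_S=w$. In the tails, $w=y$ and $q-y\le1/\beta\le N$. There the left-hand side is at most $y+(q-y)y/N$, which is at most $(1+\beta)y$.

Next let $\kappa(t)=\eta(t)/(1-t)$, with $\kappa(1)=1$. This function is increasing and satisfies $\kappa(t)\ge t$. It is subadditive because $\kappa(t)/t$ decreases. The chord of $f$ from $q_L$ to $N$ has slope at most $\log N+\kappa(q_L/N)$, and $f(x)-(x-N)_+$ has slope $\log N$ beyond $N$. Therefore
$$f(q)-(q-N)_+\le f(q_L)+q_S\,(\log N+\kappa(t)).\tag{9}$$
We also have $\kappa(2\beta)\le2\beta C$, and short layers have price $C$. So (7) follows from (8) and (9) once we show
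$$\Xi:=\sum_{\text{long}}b_\ell|E_\ell|\log\frac1{u_\ell}-\int f(q_L)\ \ge\ V\big(\kappa(t)-\kappa(2\beta)\big).\tag{10}$$

**Step 4: Proof of (10).** Keep the intervals fixed, and vary the nonnegative heights of the long layers while preserving $t$ and $\xi$. The function $\Xi$ is concave on this polytope. We may thus assume that at most two heights are nonzero, and we label them so that $0\le b_1\le b_2$.

At each point $x$, the log-sum inequality gives
$$\sum_{\text{long }\ell:\,x\in E_\ell}b_\ell\log\frac1{u_\ell}\ge q_L\log\frac{q_L}\xi.\tag{11}$$
The left-hand side is also nonnegative, so $\Xi\ge0$. This proves (10) when $t\le2\beta$.

Suppose now that $t>2\beta$. Then $b_2>\beta N=C/\beta$, so $u_2<\beta$ and $|E_2|=u_2$.

*Case (a): $b_1=0$ or $u_1<\beta$.* Then $\int q_L=\xi$. Where $q_L\ge1$, the left-hand side of (11) exceeds $f(q_L)$ by at least $q_L\log(1/\xi)$. The same holds where $q_L<1$, because there $f(q_L)=0$ and $u_\ell<\beta<\xi$. Hence
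$$\Xi\ge\eta(\xi)=(1-\xi)\kappa(\xi)\ge V\kappa(t).$$

*Case (b): $b_1>0$ and $u_1\ge\beta$.* Put $\xi_j=b_ju_j$. We have
$$\int f(q_L)\le|E_1|f(b_1)+u_2\big(f(b_2)+Cb_1\big),\qquad f(b_1)\le b_1\log\frac1{u_1}.$$
Moreover, $Cb_1u_2\le\beta b_1\xi_2\le\xi_1\kappa(\xi_2)$. It follows that
$$\Xi\ge\eta(\xi_2)-Cb_1u_2\ge(1-\xi_1-\xi_2)\kappa(\xi_2)\ge V\kappa(\xi_2).$$
Since $b_1/N\le\beta$ and $b_2/N\le\xi_2$, subadditivity gives $\kappa(t)\le\kappa(\beta)+\kappa(\xi_2)$. This proves (10), and hence (7).

**Step 5: Summing over classes.** Write $\theta_\ell$ for the value of $\theta$ at the class of layer $\ell$. By (4),
$$Ns-\sum_i\theta_ip_i=\sum_\ell\theta_\ell b_\ell(u_\ell-|E_\ell|).$$
A layer with $u_\ell>|E_\ell|$ has price $\log(1/u_\ell)$. Combining (3), (5) and (7), we get
$$\int G(q)-G(p)\le(1+3\beta)\sum_\ell b_\ell u_\ell c_\ell+\int\Big[\sum_{\ell:\,x\in E^+_\ell\setminus E_\ell}b_\ell(\theta_\ell+\log u_\ell)-\sum_i\min\{y_i,Ns\}\Big]dx.$$
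For $\theta,u\in[0,1]$ we have $\theta+\log u\le\theta u$. By (4) and (6), the first sum in the bracket is at most
$$\min\Big\{Ns,\sum_iy_i\Big\}\le\sum_i\min\{y_i,Ns\}.$$
The last integral is therefore nonpositive.

It remains to charge each $u_\ell c_\ell$ to the jumps.

- A long inner layer with $E^+_\ell=(\alpha,\alpha')$ has $u_\ell c_\ell=\eta(\alpha'-\alpha)\le\eta(\alpha')+\eta(1-\alpha)$, since $x\mapsto\eta(1-x)$ is subadditive. Endpoints at $0$ or $1$ are charged nothing.
- A short inner layer has both endpoints in the center. It obeys the same bound, since $u_\ell c_\ell\le\beta^2\le\alpha'(1-\alpha')\le\eta(\alpha')$.
- An outer layer in the left tail with right endpoint $F$ has $u_\ell c_\ell\le F\min\{C,\log(e/F)\}\le(1+\beta)h_C(F)$. The right tail is symmetric.

A jump in the center is thus charged at most $h(F_j)D_j$. This equals $h_C(F_j)D_j$, because $\beta\ge1/N$. A jump in a tail is charged at most $(1+\beta)h_C(F_j)D_j$. Finally, $(1+3\beta)(1+\beta)\le1+5\beta$. ∎

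**Lemma 4.** Fix $\pi$, and let $J=J_\varepsilon$ or $J=I$. There is a continuous $U:\Delta_K\to[0,\infty)$ that vanishes at the vertices, has $U(\pi)\ge\vartheta(\pi)T[J]$, and satisfies, for every step function $q$,
$$U\Big(\int q\Big)-\int U(q)\le\sum_jJ(F_j)D_j.\tag{12}$$

*Proof.* On $\Delta_K$, substitute $Z=Ns$ and put
$$U_C(q)=C-G_C(q)=\sup_{Z>0}\Big\{\sum_iq_i\min\{C,\log(eZ/q_i)\}-Z\Big\}.$$
This function is continuous because $G_C$ is Lipschitz. Taking $Z=1$ gives $U_C\ge0$, and dropping the minimum gives $U_C\le H$.

Let $\beta_0=\pi_1^{1/3}$ if $\vartheta(\pi)>1/10$, and let $\beta_0=1/4$ otherwise. Let $C_0,N_0$ correspond to $\beta_0$. With $\mu$ from Lemma 1, define
$$U=\frac1{1+5\beta_0}\int\min\Big\{1,\frac C{C_0}\Big\}\,U_{\max\{C,C_0\}}\;\mu(dC).$$
Since $(C/C_0)h_{C_0}\le h_C$ for $C\le C_0$, Lemma 3 gives (12).

We next show that
$$T[h_C]\le(1+1/N)\,U_C(\pi)\qquad\text{for }C\ge C_0.\tag{13}$$
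Apply (4) to $\pi$. This gives $s$ and $m$ such that $\pi_m\ge s\ge\pi_{m+1}$ and $P_{m-1}<Z=Ns\le P_m$, where $P_0=\pi_{K+1}=0$. Moreover, either $Z=P_m$ or $s=\pi_m$. Then
$$U_C(\pi)\ge U^\circ:=\sum_{i\le m}\pi_i\log\frac{eZ}{\pi_i}-Z+C(1-P_m).$$
Bound $h_C(u_j)$ by $h(u_j)$ for $j\le m$ and by $Cu_j$ for $j>m$. The chain rule for entropy gives
$$T[h_C]\le\sum_{i\le m}\pi_i\log\frac{P_m}{\pi_i}+C(1-P_m)\le U^\circ+\frac{(P_m-Z)^2}Z.$$
If $Z\ne P_m$, the last term is at most $\pi_m/N$, while $U^\circ\ge\pi_m\log N\ge\pi_m$. This proves (13).

Suppose first that $\beta_0=\pi_1^{1/3}$. Taking $s=\pi_1$ in $G_{C_0}$ gives $U_{C_0}(\pi)\ge C_0-N_0\pi_1=C_0(1-\beta_0)$. Since $T[h_C]\le C$, this and (13) show that the integrand in the definition of $U(\pi)$ is at least $(1-\beta_0)T[h_C]$ for every $C$. Thus $U(\pi)\ge(1-6\beta_0)T[J]$.

Suppose instead that $\beta_0=1/4$. Then $C_0<5.5$ and $N_0>80$. Since $T[h_C]$ is nondecreasing in $C$ and $\mu$ is supported on $[\log4,\infty)$, (13) gives
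$$U(\pi)\ge\frac49\cdot\frac{\log4}{5.5}\cdot\frac{80}{81}\,T[J]\ge\frac{T[J]}{10}.\qquad∎$$

## Appendix C: Proof of Proposition 1

Take $U$ from Lemma 4 with $J=J_{\varepsilon'}$. We may assume that all divergences are finite. We first treat one coordinate, allowing any law of $Y$.

**Lemma 5.** Let $X$ be real and bounded. There is a finitely valued $X'$ with $|X'-X|<\varepsilon$ and
$$(H+U)(P_Y)-\mathbb E(H+U)(P_{Y|X'})\le\mathbb E\,\mathrm{KL}(P_{X|Y}\|\gamma).$$

*Proof.* Let $\sigma=2(\varepsilon-\varepsilon')$, and define windows $W_a=(a\sigma-\varepsilon,a\sigma+\varepsilon)$. Here $a$ ranges over a finite interval of integers that includes every window meeting the support of $X$. Consecutive windows overlap in an interval of length $2\varepsilon'$. We will choose a random index $A$ with $X\in W_A$ and set $X'=\sigma A$.

**Step 1: The attack.** Let the conditional law of $A$ depend on $Y$ and on the set of windows containing $X$. Among these kernels, choose one that maximizes $H(Y|A)$.

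We have $H(Y|A)=\inf_L\mathbb E\,L_Y(A)$, where $L$ ranges over the convex set defined by $\sum_ie^{-L_i(a)}\le1$ for all $a$. The payoff is bilinear, and the kernels form a compact convex set. By the minimax theorem, the maximal value equals $\inf_L\mathbb E\max_{a:X\in W_a}L_Y(a)$.

Normalize $e^{-L(a)}$ along a minimizing sequence and pass to a limit. We obtain $q(a)\in\Delta_K$ such that
$$H(Y|A)\le\mathbb E\log\frac1{q_Y(A)}\le\mathbb E\max_{a:X\in W_a}\log\frac1{q_Y(a)}\le H(Y|A).$$
All three inequalities are equalities. Hence, almost surely,
$$q(A)=P_{Y|A},\qquad q_Y(A)=\min_{a:X\in W_a}q_Y(a)>0.\tag{14}$$

**Step 2: A random labeling of the windows.** There is a law $Q$ on label sequences $\omega=(\omega_a)$ such that
$$Q(\omega_b=i\text{ for all }b\in[a,a'])=\min_{b\in[a,a']}q_i(b).\tag{15}$$
To construct it, maintain a point $(\omega_a,v_a)$ that is uniform on $\{(i,v):0\le v<q_i(a)\}$. When passing to $a+1$, keep the point if it still belongs to the set. Otherwise, redraw it uniformly from the newly added part. A redraw changes the label, which gives (15).

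Given $(X,Y,A)$, draw $\omega$ from $Q$ conditioned on $\omega_b=Y$ for every window $W_b$ containing $X$. By (14) and (15), this event agrees $Q$-almost surely with $\{\omega_A=Y\}$. Since $P_{Y|A}=q(A)$, it follows that $\omega$ has law $Q$ and is independent of $A$.

Let $r_i$ be the density of $P_{X|Y=i}$ with respect to $\gamma$. The pair $(X,\omega)$ determines $Y$. Hence the density of $P_{X|\omega}$, evaluated at $X$, is $P_Y(Y)r_Y(X)/q_Y(A)$. Taking logarithms and expectations gives
$$\mathbb E\,\mathrm{KL}(P_{X|\omega}\|\gamma)=\mathbb E\,\mathrm{KL}(P_{X|Y}\|\gamma)-H(Y)+H(Y|A).\tag{16}$$

**Step 3: Counting gaps.** List the values of $A$ that have positive probability as $a_1<a_2<\cdots$, and put $F_j=\mathbb P(A\le a_j)$.

Fix $\omega$, and suppose $\omega_{a_j}\ne\omega_{a_{j+1}}$. Choose $b\in[a_j,a_{j+1})$ with $\omega_b\ne\omega_{b+1}$. The indices of the windows containing $X$ form an interval that contains $A$, and $\omega$ is constant on it. So $X$ avoids $W_b\cap W_{b+1}$, and it lies to the left of this gap exactly when $A\le a_j$. By independence, the latter event has conditional probability $F_j$. Gaps with different values of $F_j$ are disjoint.

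Lemma 2 now gives
$$\mathbb E\,\mathrm{KL}(P_{X|\omega}\|\gamma)\ge\sum_jJ_{\varepsilon'}(F_j)\,Q(\omega_{a_j}\ne\omega_{a_{j+1}})\ge\sum_jJ_{\varepsilon'}(F_j)\,\tfrac12\|q(a_{j+1})-q(a_j)\|_1.$$
Apply (12) to the step function equal to $q(a_j)$ on $(F_{j-1},F_j)$, where $F_0=0$. The last sum is then at least $U(P_Y)-\mathbb EU(P_{Y|A})$. Together with (16), this proves the lemma. ∎

*Proof of Proposition 1.* For $n=1,\dots,d$, generate $X'_n$ by applying Lemma 5 to the conditional law of $(X_n,Y)$ given $X'_{<n}$, using fresh randomness.

Given $(X_{<n},Y)$, the vector $X'_{<n}$ is independent of $X_n$. Convexity of the divergence therefore gives
$$\mathbb E\,\mathrm{KL}(P_{X_n|Y,X'_{<n}}\|\gamma)\le\mathbb E\,\mathrm{KL}(P_{X_n|Y,X_{<n}}\|\gamma).$$
Sum the inequalities of Lemma 5 over $n$. The left-hand sides telescope. By the chain rule, the right-hand sides total at most $\mathbb E\,\mathrm{KL}(P_{X|Y}\|\gamma)$. ∎

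## Appendix D: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* We may assume that each $S_i$ has positive measure and, by inner regularity, is compact. Draw $Y\sim\pi$ and $X\sim\gamma(\cdot\,|S_Y)$. The divergence term in Proposition 1 is then $\sum_i\pi_i\log(1/\gamma(S_i))$.

Since $\|X'-X\|_\infty<\varepsilon$, the point $X'$ determines $Y$, so the left-hand side in Proposition 1 is zero. Thus
$$\sum_i\pi_i\log\frac{\pi_i}{\gamma(S_i)}\ge U(\pi)\ge\vartheta(\pi)T_{\varepsilon'}(\pi).$$
Letting $\varepsilon'\uparrow\varepsilon$ gives the bound.

For the second statement, let $t_j$ minimize (1) at $u=u_j$. Define
$$S_j=\{x:\ x_{j-1}>t_j+\varepsilon,\ \ x_{l-1}<t_l-\varepsilon\text{ for all }l>j\},\tag{17}$$
omitting the first condition when $j=1$. These sets are $2\varepsilon$ apart. Put $u_1=1$, and read the factor $\bar\Phi(t_1+\varepsilon)$ as $1$. Then
$$\gamma(S_j)=\bar\Phi(t_j+\varepsilon)\prod_{l>j}\Phi(t_l-\varepsilon),\qquad\pi_j=u_j\prod_{l>j}(1-u_l).$$
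Collecting the terms that involve each $t_j$ gives $\sum_j\pi_j\log(\pi_j/\gamma(S_j))=T_\varepsilon(\pi)$. ∎

*Proof of Theorem 2.* The sets $S_i=\{x:g\equiv i\text{ on }\mathbb B_x^\infty(\varepsilon)\}$ are universally measurable and $2\varepsilon$ apart. Also, $\pi_i\,\mathrm{acc}_i\le\gamma(S_i)$. The bound follows from Theorem 1.

For the second statement, (2) and the monotonicity of $\lambda$ give
$$\frac u{1-u}\ge\frac{\lambda(-\varepsilon-t)}{\lambda(\varepsilon+t)}=\frac{\bar\Phi(t+\varepsilon)}{\Phi(t+\varepsilon)}.$$
Hence $\bar\Phi(t+\varepsilon)\le u$, and by symmetry $\Phi(t-\varepsilon)\le1-u$. The sets (17) therefore satisfy $\gamma(S_j)\le\pi_j$.

Give label $j$ to $S_j$, and label the remaining inputs so that $Y\sim\pi$. The decision list with thresholds $t_j$ then has $\mathrm{acc}_j=\gamma(S_j)/\pi_j$. ∎

## Appendix E: Proof of Theorem 3

**Upper bound.** Let $Y$ be the output of the list with thresholds $t_j=\bar\Phi^{-1}(u_j)$, so that $Y\sim\pi$. Predict $j$ on the set (17), and reject elsewhere. No attack of size $\varepsilon$ can produce a wrong label.

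An attack can force a rejection only outside the sets (17) taken with $2\varepsilon$ in place of $\varepsilon$. Differentiating their measures at $\varepsilon=0$ shows that this event has probability $4\varepsilon M(\pi)+O(\varepsilon^2)$.

**Lower bound.** Take $U$ from Lemma 4 with $J=I$. For every smooth Lipschitz $q:\mathbb R^d\to\Delta_K$,
$$U(\mathbb Eq)\le\mathbb EU(q)+\frac12\sum_i\mathbb E\|\nabla q_i\|_1.\tag{18}$$
For $d=1$, this follows from (12) by step-function approximation and the identity $I\circ\Phi=\phi$. For general $d$, integrate out one coordinate at a time and apply Jensen's inequality to the derivatives.

Consider joint laws and classifiers with risks $R=O(\varepsilon)$, along a sequence $\varepsilon\to0$. Define $S_i$ as in the proof of Theorem 2. Let $E$ be the complement of $\bigcup_iS_i$. Let $F\subset E$ be the set of points at distance less than $2\varepsilon$ from two different sets $S_i$.

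The adversarial loss is at least $c$ when $X\notin S_Y$. It equals $1$ when $X\in F$, since the attacker can then reach two different labels. Because $c\le1/2$,
$$R\ge c\,\mathbb P(X\notin S_Y)+(1-c)\gamma(F)\ge c\,\big(\gamma(E)+\gamma(F)\big).$$
In particular, $\gamma(S_i)\to\pi_i$.

Define
$$f_i=\Big(1-\frac{\mathrm{dist}_\infty(\cdot,S_i)}{2\varepsilon}\Big)_+,\qquad v_i=\big(f_i-\max_{j\ne i}f_j\big)_+.$$
At each point at most one $v_i$ is positive, and $v_i=1$ on $S_i$. Outside $F$, at most one $f_i$ is positive. The gradient of a Lipschitz function vanishes almost everywhere on each level set, so
$$\sum_i\mathbb E\|\nabla v_i\|_1\le\frac{\gamma(E)+\gamma(F)}{2\varepsilon}\le\frac R{2c\varepsilon}.$$

Let $O_t$ be the Ornstein–Uhlenbeck semigroup. We use three standard estimates (see Ledoux, 1994), in which $B$ is an absolute constant and $B_{d,t}$ depends only on $d$ and $t$:
$$\mathbb E\|\nabla O_tv\|_1\le\mathbb E\|\nabla v\|_1,\qquad\mathbb E\|\nabla O_tv\|_1\le B_{d,t}\|v\|_{L^2(\gamma)},\qquad\mathbb E|O_tv-v|\le B\sqrt t\;\mathbb E\|\nabla v\|_2.$$

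Put $r=1-\sum_iv_i$, so that $0\le r\le\mathbf 1_E$. Apply (18) to $q=O_t(v_1+r,v_2,\dots,v_K)$. As $\varepsilon\to0$ with $t$ fixed, $\mathbb Eq\to\pi$, and the last term of (18) is at most $R/(4c\varepsilon)+o(1)$.

The expected distance from $q$ to the vertices of $\Delta_K$ is $O(\sqrt t)+o(1)$. Since $U$ is continuous and vanishes at the vertices, $\mathbb EU(q)\to0$ when first $\varepsilon\to0$ and then $t\to0$. Hence
$$\liminf_{\varepsilon\to0}\frac R{4c\varepsilon}\ge U(\pi)\ge\vartheta(\pi)M(\pi).\qquad∎$$
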